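\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{Two-step inference with arbitrarily many moment inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the two-step Lasso tests of Bugni, Caner, Kock, and Lahiri (2016) for partially identified moment (in)equality models. Existing size guarantees for unstructured inequalities restrict how fast their number grows with the sample size $n$. We show that this number can be arbitrary. It is enough to limit the observed number of inequalities that survive the first step. Suppose that standardized third moments are bounded, that inequalities with self-normalized mean below $-\kappa_n\to-\infty$ are discarded, and that the test may reject only when at most $N_n$ survive, with $\ln N_n=o(n^{1/3})$. Then the self-normalized test controls size uniformly over all dimensions and dependence structures if $\ln N_n\le(1-\epsilon)\kappa_n^2\ln(n/\kappa_n^2)$. Its size tends to one if $\ln N_n\ge(1+\epsilon)\kappa_n^2\ln(n/\kappa_n^2)$. We also remove the dimension restriction from the bootstrap tests and justify the estimated Lasso penalty.
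\end{abstract}

\section{Introduction}

Many economic models restrict a parameter only through a list of moment inequalities, and confidence sets are obtained by testing that list at each parameter value. The list can be very long. Chernozhukov, Chetverikov, and Kato (2019; CCK, hereafter) mention an entry model with $2{,}742$ observations whose sharp identified set requires about $2^{64}$ inequalities.

For a fixed number of inequalities, Hansen (2005) and Andrews and Soares (2010) gain power by discarding those whose $t$-statistic lies below a slowly diverging negative threshold. CCK treat a growing number $d$ of inequalities with unrestricted dependence. With bounded third moments, their self-normalized (SN) tests require $\ln d=o(n^{1/3})$, and their bootstrap tests require more. Allen (2018) refines their selection step, and Bai, Santos, and Shaikh (2022) replace it with recentering. The underlying approximations have since been sharpened by Chernozhukov et al.\ (2022), Lopes and Masini (2026), and Wu, Guo, and Zhou (2026), among others. To our knowledge, every available size guarantee for such two-step tests limits either the growth of $d$ or, as in Andrews and Shi (2017), the entropy of the family of moment functions.

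Our starting point is Bugni, Caner, Kock, and Lahiri (2016; BCKL, hereafter). They select inequalities by the Lasso and then compute a CCK critical value on the retained set, without adjusting the level. Their main results (Theorems 4.2 and 4.4) establish uniform size control. These results assume a growth condition on $d$, a moment bound on the maximum over all $d$ coordinates, and a specific penalty that depends on unknown moments.

We show that the condition on $d$ can be replaced by a condition on the number $\hat d$ of retained inequalities, which the researcher observes. Our results are as follows. First, suppose that standardized third moments are bounded and that the first step has threshold $-\kappa_n$. Under the null hypothesis, the SN test of BCKL at any level $\alpha\le0.158$ satisfies
\[
P(\text{reject and }\hat d\le N_n)~\le~\alpha+Ce^{-c\kappa_n^2}+C\big((\ln 3N_n)^3/n\big)^{c}
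\]
\emph{for every} $d$, provided that $\ln N_n\le(1-\epsilon)\kappa_n^2\ln(n/\kappa_n^2)$. Nothing is assumed about the dependence among the inequalities, their slackness, or the maximum across coordinates. Theorem \ref{thm:SN} gives the general statement under $2+\delta$ moments. Second, this boundary is exact, including its constant: beyond it the size tends to one. The range of levels is exact as well (Theorem \ref{thm:sharp}). Third, when $\kappa_n^2$ exceeds a multiple of $\ln N_n$, size bounds for the one-step bootstrap in dimension $N_n$ carry over to the two-step bootstrap in every dimension (Theorem \ref{thm:boot}). Fourth, we prove the validity of the estimated penalty used in the simulations of BCKL, a question that they leave open (Theorem \ref{thm:feasible}).

The results have limitations. The tests do not reject when more than $N_n$ inequalities survive. The constants in the remainders are not optimized, and we report no simulations. For the bootstrap we do not determine the exact boundary.

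Correcting only for empirically relevant hypotheses is an idea with several precedents. Zhao, Small, and Su (2019) and Ellis, Pecanka, and Goeman (2020) apply the Bonferroni correction to the retained $p$-values, under independence or particular forms of dependence. Langford and McAllester (2004) bound classification error through the histogram of training errors, and Zrnic and Fithian (2024) localize simultaneous inference to plausible targets. Our proofs borrow two devices from Jing, Shao, and Wang (2003): an exponential tilt, and the deletion of one observation from a self-normalized sum. Our resampling argument is a variant of the ghost sample of Vapnik and Chervonenkis (1971).

Section \ref{sec:setup} states the model and assumptions. Section \ref{sec:lasso} analyzes the first step, Section \ref{sec:inference} gives the size results, and Section \ref{sec:power} discusses power. Section \ref{sec:concl} concludes, and the appendix contains all proofs. We write $|S|$ for the cardinality of $S$, $\Phi$ for the standard normal distribution function, and $\bar\Phi\equiv1-\Phi$.

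\section{Setup}\label{sec:setup}

At a given parameter value $\theta$, the model imposes $p$ moment inequalities and $k-p$ moment equalities. Writing each equality as two inequalities yields $d\equiv2k-p$ inequalities. We observe $X_1,\dots,X_n\in\mathbb R^d$, $n\ge2$, with $\mu_j\equiv E[X_{1j}]$, and test
\[
H_0:\mu_j\le0\text{ for all }j\le d\qquad\text{vs.}\qquad H_1:\mu_j>0\text{ for some }j\le d.
\]
We call $(X_{1j},\dots,X_{nj})$ the $j$th column. The dependence on $\theta$ is suppressed. Our size bounds are uniform in $\theta$ and in the distribution of the data, so inverting the tests gives uniformly valid confidence sets.

\subsection{Assumptions}

\noindent\textbf{Assumption A.1.} The vectors $X_i$ are i.i.d.\ with $\sigma_j^2\equiv Var[X_{1j}]\in(0,\infty)$. For some $\delta\in(0,1]$, $q\equiv2+\delta$, and $M_n<\infty$, the variables $Z_{ij}\equiv(X_{ij}-\mu_j)/\sigma_j$ satisfy $E|Z_{1j}|^q\le M_n^q$ for all $j$.

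\medskip
The researcher chooses a penalty $\lambda_n>0$ and an integer cap $N_n\ge1$. Define
\[
\kappa_n\equiv\frac{3\sqrt n\lambda_n}{\sqrt{4+9\lambda_n^2}},\qquad
\Delta_n\equiv M_n^qn^{-\delta/2},\qquad
\rho_n\equiv\Delta_n(\ln3N_n)^{q/2}.
\]

\noindent\textbf{Assumption A.2.} At least one of the following holds.
\begin{itemize}
\item[(a)] For constants $\bar M<\infty$ and $\epsilon\in(0,1)$, $M_n\le\bar M$ and $\ln N_n\le(1-\epsilon)\kappa_n^2\ln(n/\kappa_n^2)$.
\item[(b)] $\ln d\le(32\Delta_n)^{-2/\delta}/64$.
\end{itemize}

Case (a) is our main interest and does not involve $d$. Case (b) allows $M_n$ to diverge and does not link $\kappa_n$ to $N_n$. For bounded $M_n$ it permits $\ln d$ of order $n$, and it is implied for large $n$ by the growth condition $\Delta_n(\ln d)^{q/2}\to0$ of BCKL. Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $\alpha$, $\delta$ and, in case (a), $\bar M$ and $\epsilon$.

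\subsection{Test statistic}

Let $\hat\mu_j$ and $\hat\sigma_j^2$ be the sample mean and variance of column $j$, both with divisor $n$. The statistic is
\[
T_n\equiv\max_{j\le d}t_j,\qquad t_j\equiv\sqrt n\hat\mu_j/\hat\sigma_j,
\]
where $0/0\equiv0$ and $x/0\equiv\pm\infty$ according to the sign of $x\neq0$. It is convenient to write $t_j=g_n(U_j)$, where
\[
U_j\equiv\frac{\sum_iX_{ij}}{(\sum_iX_{ij}^2)^{1/2}},\qquad g_n(u)\equiv\frac{u}{\sqrt{1-u^2/n}}.
\]
The map $g_n$ is increasing. We set $g_n(-\sqrt n)=-\infty$ and $g_n(u)=\infty$ for $u\ge\sqrt n$.

\section{The Lasso first step in arbitrary dimension}\label{sec:lasso}

By Lemma 3.2 of BCKL, Lasso selection amounts to thresholding. The retained set and its cardinality are
\[
\hat J\equiv\{j\le d:t_j\ge-3\sqrt n\lambda_n/2\}=\{j\le d:U_j\ge-\kappa_n\},\qquad\hat d\equiv|\hat J|.
\]
BCKL always retain the inequalities that come from equalities. Enlarging $\hat J$ shrinks every rejection region considered below, so our size bounds also cover their convention. For $\alpha\in(0,1/2)$, let
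\[
z(s)\equiv\max\{1,\Phi^{-1}(1-\alpha/s)\}\quad(s\ge1),\qquad z(0)\equiv1.
\]

The usual analysis of a first step shows that all $d$ sample means are close to their expectations. For arbitrary $d$ this is false. We show instead that a slack inequality is unlikely to appear violated unless many inequalities are retained. Let
\[
x_{ij}\equiv\frac{X_{ij}}{(nE[X_{1j}^2])^{1/2}},\qquad m_j\equiv-nE[x_{1j}],\qquad
b\equiv\min\Big\{\frac{\kappa_n}6,\sqrt{\ln(1/\Delta_n)}\Big\},\qquad h\equiv(32\Delta_n)^{1/\delta}.
\]
Here we assume $\Delta_n<1$, since otherwise the bounds below are trivial. Let $D\equiv\{j:m_j\le b\}$ be the set of nearly binding inequalities. With $n_1\equiv\lfloor n/2\rfloor$, call column $j$ \emph{degenerate} if
\[
\sum_{i\le n_1}\min\{x_{ij}^2,h^2\}<1/8.
\]
Thus the first half of a degenerate column has an unusually small second moment. These notions enter only the analysis.

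\begin{lemma}\label{lem:slack}
Under Assumption A.1 and $H_0$,
\[
P\big(\hat d\le N_n\text{ and }U_j>z(\hat d)\text{ for some nondegenerate }j\notin D\big)\le C(e^{-c\kappa_n^2}+\rho_n^c).
\]
\end{lemma}

The proof reveals the observations one at a time. Before a slack inequality can appear violated, it must become nearly binding conditionally on the past. From then on it is likely to be retained. The $r$th inequality to reach this state therefore faces a critical value of at least $z(\lceil r/4\rceil)$. The resulting probabilities are summable in $r$, so no union bound over $d$ columns is needed.

\begin{lemma}\label{lem:degen}
Under Assumptions A.1--A.2,
\[
P\big(\hat d\le N_n\text{ and }U_j>0\text{ for some degenerate }j\big)\le C(e^{-c\kappa_n^2}+\rho_n^c).
\]
\end{lemma}

This lemma is the source of the boundary in Assumption A.2(a). A column with positive sum remains retained after the insertion of $\kappa_n^2$ arbitrarily large observations, and there are roughly $(n/\kappa_n^2)^{\kappa_n^2}$ ways to place them.

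\section{Inference methods with a cap on the retained set}\label{sec:inference}

Both tests below include the floor $g_n(1)=\sqrt{n/(n-1)}$ in the critical value.

\subsection{Self-normalization approximation}

Define
\[
\phi_n^{SN}\equiv1\big[T_n>g_n(z(\hat d))\text{ and }\hat d\le N_n\big].
\]
If $\alpha\le\bar\Phi(1)\approx0.1587$, the floor has no effect. The test is then the two-step Lasso SN test of BCKL, restricted to the event $\hat d\le N_n$.

\begin{theorem}[Two-step SN test in arbitrary dimension]\label{thm:SN}
Let Assumptions A.1--A.2 and $H_0$ hold, and let $\alpha\in(0,1/2)$. Then
\[
E[\phi_n^{SN}]\le\alpha+C(e^{-c\kappa_n^2}+\rho_n^c).
\]
\end{theorem}

Taking $N_n=d$ removes the cap. For $\alpha\le\bar\Phi(1)$, we then recover the uniform size control in Theorem 4.2 of BCKL, without their assumption on $E[\max_jZ_{1j}^4]$ and for every penalty with $\sqrt n\lambda_n\to\infty$.

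For bounded $M_n$, the penalty of BCKL has $\kappa_n^2$ of order $n^{\delta/q}$. Assumption A.2(a) then follows from $\rho_n\to0$. Their test is thus valid in every dimension once it is capped at any $N_n$ with $\ln N_n=o(n^{\delta/q})$. This is the rate restriction that was previously placed on $d$. If $N_n$ is polynomial in $n$, then $\kappa_n$ may diverge arbitrarily slowly. In all cases, omitting the cap adds at most $P(\hat d>N_n)$ to the bound.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $\kappa_n\ge1$, $\kappa_n^2=o(n)$, and $\alpha\in(0,1/2)$.

\underline{Part 1:} Suppose that $\ln N_n\ge(1+\epsilon)\kappa_n^2\ln(n/\kappa_n^2)$ for some $\epsilon>0$. Then there are distributions satisfying $H_0$ and Assumption A.1 with $M_n=1$ under which $E[\phi_n^{SN}]\to1$.

\underline{Part 2:} Suppose that $\alpha>\bar\Phi(1)$, $N_n\ge2$, and the floor is omitted. Then there are distributions satisfying $H_0$ and Assumption A.1 with bounded $M_n$ under which the limit inferior of the rejection probability exceeds $\alpha$.
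\end{theorem}

The distributions in Part 1 have $\ln d\sim n\ln2$. Hence the order $n$ in Assumption A.2(b) cannot be improved either.

\subsection{Bootstrap-based methods}

For nonempty $J\subseteq\{1,\dots,d\}$, let $c_n^{MB}(J,\alpha)$ and $c_n^{EB}(J,\alpha)$ be the conditional $(1-\alpha)$-quantiles of
\[
\max_{j\in J}\frac{\sum_ie_i(X_{ij}-\hat\mu_j)}{\sqrt n\hat\sigma_j}
\qquad\text{and}\qquad
\max_{j\in J}\frac{\sum_i(X^*_{ij}-\hat\mu_j)}{\sqrt n\hat\sigma_j}.
\]
Here the $e_i$ are independent standard normal multipliers, and the $X_i^*$ are i.i.d.\ draws from the empirical distribution. For $B\in\{MB,EB\}$, set $c_n^B(\emptyset,\alpha)\equiv0$ and
\[
\phi_n^B\equiv1\big[T_n>\max\{c_n^B(\hat J,\alpha),g_n(1)\}\text{ and }\hat d\le N_n\big].
\]
Our bound involves two quantities, each defined through non-random submodels with at most $N_n$ inequalities:
\[
\alpha_n^B\equiv\max_{1\le|J|\le N_n}P\Big(\max_{j\in J}t_j>c_n^B(J,\alpha)\Big),\qquad
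B_n^4\equiv\max_{1\le|J|\le N_n}E\Big[\max_{j\in J}Z_{1j}^4\Big].
\]

\begin{theorem}[Two-step bootstrap in arbitrary dimension]\label{thm:boot}
There is an absolute constant $K_0$ with the following property. Let Assumptions A.1--A.2 and $H_0$ hold, let $\alpha\in(0,1/2)$, and let $\kappa_n^2\ge K_0\ln3N_n$. Then, for $B\in\{MB,EB\}$,
\[
E[\phi_n^B]\le\alpha_n^B+C\Big(e^{-c\kappa_n^2}+\rho_n^c+\frac{B_n^2\ln3N_n}{\sqrt n}\Big).
\]
\end{theorem}

Any one-step size bound can be inserted for $\alpha_n^B$. For example, suppose that for some $C_1>0$ and $c_1\in(0,1/2)$,
\begin{equation}\label{eq:CCK}
\max\Big\{\max_jE|Z_{1j}|^3,~\max_j(E[Z_{1j}^4])^{1/2},~B_n\Big\}^2(\ln(N_nn))^{7/2}\le C_1n^{1/2-c_1}.
\end{equation}
Theorem 4.3 of CCK then gives $\alpha_n^B\le\alpha+C_2n^{-c_2}$, with $c_2,C_2>0$ depending only on $c_1,C_1$. Eq.\ \eqref{eq:CCK} is the assumption of Theorem 4.4 of BCKL with $N_n$ in place of $d$.

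\subsection{Estimated penalty}

BCKL implement their tests with
\[
\hat\lambda_n\equiv C_\lambda n^{-1/2}\big(\hat M_n^2n^{-\delta/q}-n^{-1}\big)^{-1/2},\qquad
\hat M_n^q\equiv\max_j\frac1n\sum_i\Big|\frac{X_{ij}-\hat\mu_j}{\hat\sigma_j}\Big|^q,
\]
where $C_\lambda>4/3$ is a constant. As in their simulations, $\hat M_n$ is computed at the parameter value being tested.

\begin{theorem}[Estimated penalty]\label{thm:feasible}
Let Assumption A.1 and $H_0$ hold, let $N_n=d$, and use $\hat\lambda_n$ in the first step. If $\rho_n\to0$ and $B_n^4/n\to0$, then $\limsup_nE[\phi_n^{SN}]\le\alpha$. If $\delta=1$ and Eq.\ \eqref{eq:CCK} holds, then $\limsup_nE[\phi_n^B]\le\alpha$.
\end{theorem}

These conditions follow from those that BCKL impose for the infeasible penalty. The conclusion holds along every sequence of distributions that satisfies them, and is therefore uniform.

\section{Power comparison}\label{sec:power}

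The detectable violation is also governed by the retained count, and this count can be small however large $d$ is.

\begin{theorem}\label{thm:power}
Let Assumption A.1 hold with $\rho_n\to0$, and let $s_n\le N_n$ be integers with $s_n\to\infty$.

\underline{Part 1:} If $P(\hat d\le s_n)\to1$ and $\max_j\sqrt n\mu_j/\sigma_j\ge(1+\epsilon)\sqrt{2\ln s_n}$ for some $\epsilon>0$, then $E[\phi_n^{SN}]\to1$.

\underline{Part 2:} Suppose that each $X_{1j}$ is normal, $\lambda_n\le2/3$, and all but at most $s_n$ inequalities satisfy $\sqrt n\mu_j/\sigma_j<-3\sqrt n\lambda_n/2-4\sqrt{\ln d}$. Then $P(\hat d\le s_n)\ge1-2/d$.
\end{theorem}

The separation $\sqrt{2\ln s_n}$ is the one attained by the one-step SN test in a model with only $s_n$ inequalities. By contrast, when $\ln d\ge n$ and $n$ is large, the SN first step of CCK has an infinite threshold, because $\Phi^{-1}(1-\beta/d)>\sqrt n$ for every $\beta\le1/2$. It discards nothing, and the resulting SN test never rejects.

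\section{Conclusions}\label{sec:concl}

The two-step Lasso tests can be applied to any number of moment inequalities, provided that they reject only when few enough are retained. For the SN test with bounded standardized moments, and within the moderate deviation range, the logarithm of the largest admissible count is $(1+o(1))\kappa_n^2\ln(n/\kappa_n^2)$. Whether the bootstrap tests remain valid up to the same boundary is open.

\appendix
\section{Appendix}

We drop the subscript $n$ from $\kappa_n$, $\Delta_n$, $\rho_n$, and $N_n$. In proving the size bounds we may assume that $\rho$ is smaller, and $\kappa$ larger, than any given constant, since otherwise it suffices to increase $C$. As $n^{-1/2}\le\Delta\le\rho$, both $n$ and $b$ are then large.

Let $\mathcal F_i\equiv\sigma(X_1,\dots,X_i)$, $\xi_{ij}\equiv x_{ij}+m_j/n$, $A_j\equiv\sum_ix_{ij}$, and $Q_j\equiv\sum_ix_{ij}^2$, so that $U_j=A_j/\sqrt{Q_j}$. The definitions, Minkowski's inequality, and $M_n\ge1$ give
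\[
|m_j|\le\sqrt n,\qquad E[x_{ij}^2]=1/n,\qquad E|x_{ij}|^q\le8\Delta/n,\qquad|\xi_{ij}|\le|Z_{ij}|/\sqrt n.
\]
The column index is omitted when it is fixed. We repeatedly use that
\begin{equation}\label{eq:mgf}
E[e^{w\zeta}]\le1+w^2E[\zeta^2]\qquad\text{if }E[\zeta]=0\text{ and }|w\zeta|\le1.
\end{equation}
Since $2\sqrt8<6$ and $b\le\kappa/6$, we also have
\begin{equation}\label{eq:retain}
A_j>-2b\ \text{ and }\ Q_j\ge1/8\quad\Longrightarrow\quad j\in\hat J.
\end{equation}
Finally, let $\tilde U_j\equiv\sum_iZ_{ij}/(\sum_iZ_{ij}^2)^{1/2}$. By Theorem 2.3 of Jing, Shao, and Wang (2003),
\begin{equation}\label{eq:JSW}
P(\pm\tilde U_j\ge u)\le\bar\Phi(u)\big(1+C\Delta(1+u)^q\big)\qquad\text{for }0\le u\le\Delta^{-1/q}.
\end{equation}

\subsection{Auxiliary results}

\begin{lemma}\label{lem:lower}
For every column, $nE[\min\{x_1^2,h^2\}]\in[3/4,1]$. If $I$ is a fixed set of at least $n/3$ rows, then
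\[
P\Big(\sum_{i\in I}\min\{x_i^2,h^2\}<1/8\Big)\le e^{-1/(32h^2)}.
\]
For small $\rho$, we also have $h\le1/4$, $\ln3N\le1/(64h^2)$, and $Ne^{-1/(32h^2)}\le e^{-1/(64h^2)}\le C\Delta$.
\end{lemma}

\begin{proof}
The first claim follows from $nE[x_1^21[|x_1|>h]]\le8\Delta h^{-\delta}=1/4$. The sum therefore has mean at least $1/4$ and independent terms in $[0,h^2]$, so the second claim is the multiplicative Chernoff bound. The rest follows from $\ln3N=(\rho/\Delta)^{2/q}\le\rho^{2/q}32^{2/\delta}h^{-2}$ and $h^2\le C\Delta$.
\end{proof}

The bound in the next lemma is proportional to the expected length of a time interval. This will allow us to sum it over an unlimited number of intervals.

\begin{lemma}\label{lem:stop}
Let $0\le\tau\le\tau'\le n$ be stopping times, let $j$ be an $\mathcal F_\tau$-measurable index, and let $1\le a\le\sqrt{\ln(1/\Delta)}$. Then
\[
P\Big(\Big|\sum_{\tau<i\le\tau'}\xi_{ij}\Big|\ge a\Big)\le Ce^{-a^2/20}\,\frac{E[\tau'-\tau]}n.
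\]
\end{lemma}

\begin{proof}
Put $\ell\equiv E[\tau'-\tau]/n$, and note that $a^q\Delta\le a^3e^{-a^2}\le1/2$. The event $\{\tau<i\le\tau'\}$ belongs to $\mathcal F_{i-1}$, and on it $j$ is known at time $i-1$. Hence the probability that some term of the sum exceeds $1/a$ in absolute value is at most $a^3e^{-a^2}\ell$.

Let $\zeta_i$ be $\xi_{ij}1[|\xi_{ij}|\le1/a]$ minus its conditional mean given $\mathcal F_{i-1}$. Then $|\zeta_i|\le2/a$, and the subtracted means total at most $a^{q-1}\Delta\le a/2$ in absolute value. Let $W_t\equiv\sum_{\tau<i\le t}\zeta_i$. It remains to bound $P(|W_{\tau'}|\ge a/2)$.

Let $w\equiv a/4$. By Eq.\ \eqref{eq:mgf}, $\cosh(wW_t)(1+w^2/n)^{-(t-\tau)}$, $t\ge\tau$, is a supermartingale that starts at one. The factor $\psi\equiv(1+w^2/n)^{-(\tau'-\tau)}$ satisfies $\psi\ge e^{-w^2}$ and $1-\psi\le w^2(\tau'-\tau)/n$. By optional stopping,
\[
E[(\cosh(wW_{\tau'})-1)\psi]\le E[1-\psi]\le w^2\ell.
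\]
Therefore
\[
P(|W_{\tau'}|\ge a/2)\le\frac{(a^2/16)e^{a^2/16}}{\cosh(a^2/8)-1}\,\ell\le Ce^{-a^2/20}\ell.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:exceed}
Fix a column and $0\le\ell\le n$. Let $W\equiv\sum_{i\le\ell}\xi_i$, $V\equiv(\sum_{i\le\ell}x_i^2)^{1/2}$, and $\bar V\equiv\max\{V,1/4\}$. If $u\ge1$ and $8u^q\Delta\le1$, then
\[
P(W>b/2+u\bar V)\le Cu\,e^{-u^2/2-ub/14}+Ce^{-u^2}.
\]
\end{lemma}

\begin{proof}
\underline{Step 1.} Consider the part of the event on which $V\le7$. For all real $y$, $e^{y-y^2/2}\le1+y+C|y|^q$. Thus, for fixed $0<w\le5u$,
\[
E[e^{wW-w^2V^2/2}]\le\Big(e^{-wE[x_1]}\big(1+wE[x_1]+Cw^q\Delta/n\big)\Big)^\ell\le e^{Cw^q\Delta}\le C.
\]
On the event, the integer $w=\lceil u/\bar V\rceil$ lies in $[u/7,5u]$ and satisfies $0\le w\bar V-u\le7$. For this $w$,
\[
wW-\frac{w^2V^2}2\ge\frac{wb}2+\frac{u^2}2-\frac{(w\bar V-u)^2}2\ge\frac{ub}{14}+\frac{u^2}2-\frac{49}2.
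\]
Markov's inequality and a union bound over the positive integers $w\le5u$ give the first term.

\underline{Step 2.} Consider the part on which $V>7$. Let $K$ count the $i\le\ell$ with $|x_i|>1/u$. It is binomial with mean at most $8u^q\Delta\le1$, so $P(K>u^2/4)\le e^{-u^2}E[e^{4K}]\le Ce^{-u^2}$.

If $K\le u^2/4$, these observations sum to at most $\sqrt KV\le uV/2$. Also, $n|E[x_11[|x_1|>1/u]]|\le8u^{q-1}\Delta\le u$. Hence the centered sum $W'$ of the variables $x_i1[|x_i|\le1/u]$ exceeds $uV/2-u>5u/2$. By Eq.\ \eqref{eq:mgf}, $E[e^{uW'/2}]\le e^{u^2/4}$, so $P(W'>5u/2)\le e^{-u^2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:slack}]
\underline{Step 1.} We define entry times. Let $Y_{ij}\equiv E[A_j|\mathcal F_i]=-m_j+\sum_{l\le i}\xi_{lj}$. For $j\notin D$ we have $Y_{0j}<-b$. Such a column \emph{enters} at the first $i$ with $Y_{ij}\ge-b$, with one exception: if this $i$ exceeds $n_1$ and the column is degenerate, it never enters. Whether a column enters at time $i$ is determined by $\mathcal F_i$. Every nondegenerate $j\notin D$ with $U_j>0$ enters.

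Order the entering columns by entry time, breaking ties by index, and follow the first $5N$. Denote the followed columns by $j_1,\dots,j_L$ and their entry times by $\tau_1\le\dots\le\tau_L$. For $r>L$, set $\tau_r\equiv n$ and $j_r\equiv1$. Each $\tau_r$ is a stopping time, and both $j_r$ and $\{r\le L\}$ are $\mathcal F_{\tau_r}$-measurable. Let $W_r\equiv\sum_{i>\tau_r}\xi_{ij_r}$.

\underline{Step 2.} Let $\mathcal E$ be the event that $\sum_{i\le n}\min\{x_{ij_r}^2,h^2\}\ge1/8$ for all $r\le L$. If $\tau_r>n_1$, this inequality holds by construction. If $\tau_r\le n_1$, then $j_r$ is known at time $n_1$, and Lemma \ref{lem:lower} applies conditionally to the remaining rows. Thus $P(\mathcal E^c)\le5Ne^{-1/(32h^2)}\le C\Delta$.

\underline{Step 3.} We show that $\hat d\ge L/4$ with high probability. Let $I_r\equiv1[r\le L<2r,\ W_r\le-b]$. When $L<2r$ we have $\tau_{2r}=n$, so Lemma \ref{lem:stop} gives
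\[
E[I_r]\le Ce^{-b^2/20}E[\tau_{2r}-\tau_r]/n.
\]
Fix $i\le n$, and let $l$ be the number of followed columns that entered before time $i$. Then $\tau_r<i\le\tau_{2r}$ if and only if $l/2<r\le l$. Since $\sum_{l/2<r\le l}1/r\le1$, summing over $i$ gives $\sum_r(\tau_{2r}-\tau_r)/r\le n$. Therefore
\[
P\Big(\sum_rI_r/r\ge1/4\Big)\le Ce^{-b^2/20}.
\]
Outside this event, at most $L/4$ of the indices $r\in(L/2,L]$ have $W_r\le-b$. At least $L/4$ of them thus have $A_{j_r}=Y_{\tau_rj_r}+W_r>-2b$. On $\mathcal E$ these columns are retained, by Eq.\ \eqref{eq:retain}.

Suppose now that $\hat d\ge L/4$ and that the event in the lemma occurs. Then $L\le4N<5N$, so every entering column is followed. The offending column is $j_r$ for some $r\le L\le4\hat d$, and so $U_{j_r}>z_r\equiv z(\lceil r/4\rceil)$. The probability in the lemma is consequently at most
\begin{equation}\label{eq:ranks}
C\Delta+Ce^{-b^2/20}+\sum_{r\le4N}P_r,\qquad P_r\equiv P(r\le L,\ \mathcal E,\ U_{j_r}>z_r).
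\end{equation}

\underline{Step 4.} We bound $P_r$. Work on its event, in column $j_r$, and write $\tau=\tau_r$. Since $Y_{\tau-1}<-b$ and $m/n\le1\le b/2$,
\begin{equation}\label{eq:jump}
A<-b/2+x_\tau+W_r.
\end{equation}
Let $u_r\equiv\sqrt{z_r^2-1}$ and $V_r^2\equiv\sum_{i>\tau}x_i^2$. By the Cauchy--Schwarz inequality, $z_r\sqrt Q\ge x_\tau+u_r\sqrt{Q-x_\tau^2}$. On $\mathcal E$ we have $Q-x_\tau^2\ge1/8-h^2\ge1/16$. Hence $A>z_r\sqrt Q$ implies
\[
W_r>b/2+u_r\max\{V_r,1/4\}.
\]
Given $\mathcal F_\tau$, the observations after $\tau$ are i.i.d.\ draws from a fixed column.

Let $r_0\equiv e^{b^2/160}$. Lemma \ref{lem:stop} with $a=b/2$ gives $P_r\le Ce^{-b^2/80}$, so $\sum_{r\le r_0}P_r\le Ce^{-b^2/160}$.

Next, let $r_0<r\le4N$. Then $r$ is large, so $1\le\sqrt{\ln r}\le u_r\le z_r\le2\sqrt{\ln r}$. Mills' inequality gives $e^{-u_r^2/2}\le Cz_r\bar\Phi(z_r)\le Cz_r/r$. Also, $8u_r^q\Delta\le C\rho\le1$. By Lemma \ref{lem:exceed},
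\[
P_r\le C\frac{\ln r}re^{-b\sqrt{\ln r}/14}+C\frac{\ln r}{r^2}
\le Ce^{-cb^2}\Big(\frac{\ln r}re^{-\sqrt{\ln r}/28}+\frac{\ln r}{r^{3/2}}\Big).
\]
The last bracket is summable over $r$. Thus the expression in Eq.\ \eqref{eq:ranks} is at most $C\Delta+Ce^{-cb^2}$, and the lemma follows from the definition of $b$.
\end{proof}

The next lemma concerns a partially resampled data set. Put each $i\le n_1$ in a set $S$ independently with probability $s$, independently of the sample $X$. Form $X'$ by replacing the rows in $S$ with fresh independent draws. Primes denote quantities computed from $X'$. Note that $X'$ has the law of $X$ and is independent of $S$.

\begin{lemma}\label{lem:resample}
Let $F\subseteq\{\hat d\le N\}$ be an event and $\hat\jmath$ an index, both determined by $X$. For each $j$, let $\mathcal B_j$ be an event determined by $(S,X')$ with $P(\mathcal B_j|X')\le\beta$. If $P(\hat\jmath\in\hat J',\ \mathcal B_{\hat\jmath}\,|X)\ge1-\gamma$ on $F$, then $P(F)\le\gamma+\sqrt{N\beta}$.
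\end{lemma}

\begin{proof}
Given $S$ and the rows outside $S$, the samples $X$ and $X'$ are i.i.d. By Jensen's inequality,
\[
P(F)^2\le P(F\cap F')\le\gamma P(F)+E\Big[1[F']\sum_{j\in\hat J'}P(\mathcal B_j|X')\Big]\le\gamma P(F)+N\beta.
\]
Solving this quadratic inequality proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:degen}]
Under Assumption A.2(b), Lemma \ref{lem:lower} bounds the probability that any column is degenerate by $de^{-1/(32h^2)}\le e^{-1/(64h^2)}\le C\Delta$. For the rest of the proof, assume A.2(a).

\underline{Step 1.} We make some reductions. If $\kappa^2>\sqrt n$, replace $\kappa^2$ by $\sqrt n$. This enlarges the event in the lemma and preserves A.2(a), because $\ln N\le\Delta^{-2/q}\le n^{1/3}$. So we may assume that $\omega\equiv n/\kappa^2\ge\sqrt n$. It then suffices to obtain the bound $C(e^{-c\kappa^2}+\omega^{-c})$. Call a probability of this order \emph{negligible}.

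Let $y_{ij}\equiv\sqrt nx_{ij}$. In this proof $A$ and $Q$ are computed from the $y_{ij}$, which leaves $U=A/\sqrt Q$ unchanged. We have $E[y_{1j}^2]=1$ and $E|y_{1j}|^q\le8\bar M^q$. By H\"older's inequality, $P(|y_{1j}|>1/2)\ge\pi_0$ for a constant $\pi_0>0$. Set
\[
\eta\equiv\epsilon/8,\qquad R\equiv\kappa^2\omega^\eta,\qquad\nu\equiv\kappa^2\omega^{\eta/4}.
\]
On the event in the lemma, let $\hat\jmath$ be the first degenerate column with $A>0$. We partition the event into a bounded number of pieces according to this column, and apply Lemma \ref{lem:resample} to each piece.

Every piece will use a value of $s$ with $sn_1\le\nu$, so that $s\le3\omega^{\eta/4-1}$. Given $X$, we have $E[\sum_{i\in S}|y_i|]\le s\sqrt{nQ}$ and $E[\sum_{i\in S}y_i^2]\le sQ$ in column $\hat\jmath$. By Markov's inequality and $A>0$,
\begin{equation}\label{eq:kept}
\sum_{i\notin S}y_i\ge-\eta\kappa\sqrt Q\qquad\text{and}\qquad\sum_{i\notin S}y_i^2\ge Q/2,
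\end{equation}
except with conditional probability at most $s\sqrt\omega/\eta+2s$, which is negligible.

\underline{Step 2.} Consider $Q\le R/4$. Call an entry \emph{large} if its absolute value exceeds $\vartheta\equiv\sqrt{Q/R}\le1/2$. The original column has at most $R$ large entries. Let $\pi\ge\pi_0$ be the conditional probability that a fresh draw from this column is large. Partition according to the integer $l\ge0$ with $(1-\eta)^{l+1}<\pi\le(1-\eta)^l$. Only boundedly many values of $l$ occur. For each of them choose
\[
sn_1=(1-2\eta)(1-\eta)^{-l}\kappa^2\le\kappa^2/\pi_0.
\]
Given $X$, the number $K$ of large fresh entries is binomial with mean in $[(1-3\eta)\kappa^2,(1-2\eta)\kappa^2]$. By the Chernoff bound, except with negligible probability,
\[
(1-4\eta)\kappa^2\le K\le(1-\eta)\kappa^2.
\]
The other fresh entries have total absolute value at most $|S|\vartheta$. By Markov's inequality, this exceeds $\eta\kappa\sqrt Q$ with probability at most $C\omega^{-\eta/2}$.

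Let $Q_*$ be the sum of squares of the large fresh entries. Outside the exceptional events, Eq.\ \eqref{eq:kept} gives $A'\ge-2\eta\kappa\sqrt Q-\sqrt{KQ_*}$ and $Q'\ge Q/2+Q_*$. By the Cauchy--Schwarz inequality and $8\eta^2\le\eta$,
\[
U'\ge-\sqrt{8\eta^2\kappa^2+K}\ge-\kappa,
\]
so $\hat\jmath\in\hat J'$.

Let $r\equiv\lceil(1-4\eta)\kappa^2\rceil\ge\kappa^2/2$. Let $\mathcal B_j$ be the event that $S$ contains at least $r$ of the $\lfloor2R\rfloor$ rows with the largest $|y'_{ij}|$, with ties broken by index. Outside the exceptional events, the new column $\hat\jmath$ has at most $R+\kappa^2\le2R$ large entries, of which $K\ge r$ lie in $S$. So $\mathcal B_{\hat\jmath}$ occurs. Since $S$ is independent of $X'$ and $s\le C/\omega$,
\[
P(\mathcal B_j|X')\le\binom{\lfloor2R\rfloor}{r}s^r\le\Big(\frac{2eRs}r\Big)^r\le(C\omega^{\eta-1})^r\le\omega^{-(1-6\eta)\kappa^2}\equiv\beta.
\]
Assumption A.2(a) states that $N\le\omega^{(1-8\eta)\kappa^2}$. Hence $\sqrt{N\beta}\le\omega^{-\eta\kappa^2}$ is negligible, and Lemma \ref{lem:resample} shows that each piece has negligible probability.

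\underline{Step 3.} Consider $Q>R/4$, and choose $sn_1=\nu$. Since $E[\sum_{i\in S}|y_i'|\,|X]\le\nu$, this sum exceeds $\eta\kappa\sqrt Q$ with probability at most $C\omega^{-\eta/4}$. Otherwise, Eq.\ \eqref{eq:kept} gives $U'\ge-\sqrt8\eta\kappa$, and $\hat\jmath\in\hat J'$.

Let $f(y)\equiv\min\{y^2,nh^2\}$, and note that $nh^2=(32M_n^q)^{2/\delta}\le C$. Define
\[
\mathcal B_j\equiv\Big\{\sum_{i\le n_1}f(y'_{ij})\le n_1/2\Big\}\cap\Big\{\sum_{i\in S}f(y'_{ij})\ge2\nu/3\Big\}.
\]
Given $X$, the second sum has independent bounded terms and, by Lemma \ref{lem:lower}, mean in $[3\nu/4,\nu]$. It lies in $[2\nu/3,2\nu]$ except with probability at most $2e^{-c\nu}$. In that case, the degeneracy of $\hat\jmath$ bounds its first sum by $n/8+2\nu\le n_1/2$. So $\mathcal B_{\hat\jmath}$ occurs.

Now condition instead on an $X'$ that satisfies the first inequality in $\mathcal B_j$. The second sum again has independent bounded terms, but its mean is at most $\nu/2$. Thus $P(\mathcal B_j|X')\le e^{-c\nu}\equiv\beta$, and
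\[
N\beta\le\exp\big(\kappa^2\ln\omega-c\kappa^2\omega^{\eta/4}\big)\le e^{-\kappa^2}.
\]
Lemma \ref{lem:resample} completes the proof.
\end{proof}

\subsection{Results for the self-normalization approximation}

\begin{proof}[Proof of Theorem \ref{thm:SN}]
The test rejects if and only if $\hat d\le N$ and $\max_jU_j>z(\hat d)$. By Lemmas \ref{lem:slack} and \ref{lem:degen}, it remains to treat the columns in $D$, which we may assume nonempty.

By Eq.\ \eqref{eq:retain}, a column $j\in D$ is discarded only if $\sum_i\xi_{ij}\le-b$ or $Q_j<1/8$. Lemmas \ref{lem:lower} and \ref{lem:stop} bound the probability of this by $\gamma\equiv Ce^{-b^2/20}\le1/4$. By Markov's inequality, $\hat d\ge d_0\equiv\lceil(1-\sqrt\gamma)|D|\rceil$ except with probability at most $\sqrt\gamma$. If $d_0>N$, then $P(\hat d\le N)\le\sqrt\gamma$ and we are done.

Otherwise, $z(d_0)\le C\sqrt{\ln3N}\le\Delta^{-1/q}$. Under $H_0$ we have $t_j\le\sqrt n(\hat\mu_j-\mu_j)/\hat\sigma_j$, that is, $U_j\le\tilde U_j$. By Eq.\ \eqref{eq:JSW},
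\[
P\Big(\max_{j\in D}U_j>z(\hat d)\Big)\le\sqrt\gamma+|D|\frac\alpha{d_0}(1+C\rho)\le\alpha+C(\sqrt\gamma+\rho).
\]
The result follows from the definition of $b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let the $G_{ij}$ be i.i.d.\ Bernoulli$(1/2)$.

\underline{Part 1.} Let $\omega\equiv n/\kappa^2\to\infty$ and $\Lambda\equiv(e\omega)^{\kappa^2}$. Then $\ln\Lambda=o(n)$ and $N/\Lambda\ge(\omega^\epsilon/e)^{\kappa^2}\to\infty$. Choose integers $a_n\to\infty$ with $a_n^2\le\min\{n,N/\Lambda\}$ for large $n$. Take $d=a_n2^n$ and
\[
X_{ij}=\gamma_n-G_{ij},\qquad\gamma_n\in(0,1/2).
\]
Then $H_0$ holds and $|Z_{ij}|=1$. If $\sum_iG_{ij}=l\ge1$, then $U_j\to-\sqrt l$ as $\gamma_n\downarrow0$ with $n$ fixed. Choose $\gamma_n$ so small that all columns with $l>\kappa^2$ are discarded. Then
\[
E[\hat d]\le a_n\sum_{l\le\kappa^2}\binom nl\le a_n\Lambda.
\]
With probability at least $1-1/a_n$, we thus have $\hat d\le a_n^2\Lambda\le N$, and hence $z(\hat d)=o(\sqrt n)$. With probability at least $1-e^{-a_n}$, some column has $l=0$ and so $U_j=\sqrt n$. The test rejects when both events occur. The conclusion does not depend on the convention for $\hat\sigma_j=0$, since by continuity it survives the addition of sufficiently small uniform noise.

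\underline{Part 2.} We use rare outliers, as in Proposition 3.4 of Wu, Guo, and Zhou (2026). Take $d=n^6$ and $X_{ij}=n^2O_{ij}-1-G_{ij}$, where the $O_{ij}$ are i.i.d.\ Bernoulli$(n^{-7})$ and independent of the $G_{ij}$. The means are negative, the variances are at least $1/4$, and the third absolute moments are bounded.

A column without outliers has $U_j\le-\sqrt n/2$ and is discarded for large $n$. A column with exactly one outlier has $U_j=1+O(1/n)$. The total number of outliers converges in law to a Poisson variable with mean one, and they lie in distinct columns with probability tending to one. So $\hat d$ has the same limit.

If $\bar\Phi(1)<\alpha\le2\bar\Phi(1)$, the test without the floor asymptotically rejects when $\hat d=1$. This has limiting probability $1/e>2\bar\Phi(1)\ge\alpha$. If $\alpha>2\bar\Phi(1)$, it also rejects when $\hat d=2$. The limiting probability is then at least $3/(2e)>1/2>\alpha$.
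\end{proof}

\subsection{Results for the bootstrap approximation and the estimated penalty}

\begin{proof}[Proof of Theorem \ref{thm:boot}]
Take $K_0=36\cdot128$. We may assume that $\chi\equiv B_n^2\ln(3N)/\sqrt n$ is small. For this proof, redefine $b$ by
\[
b^2\equiv\min\{\kappa^2/36,\ \chi^{-1/2}\ln3N\},
\]
and let $D=\{j:m_j\le b\}$. Then $b^2\ge128\ln3N$, $b^4B_n^4/n\le\chi$, and Eq.\ \eqref{eq:retain} still holds.

\underline{Step 1.} Define entry as in the proof of Lemma \ref{lem:slack}, but let the columns in $D$ enter at time zero and follow only the first $N+1$ columns. Define $L$, $\tau_r$, $j_r$, $W_r$, and $\mathcal E$ as before. Again $P(\mathcal E^c)\le C\Delta$.

The set of followed columns that entered before time $i$ is $\mathcal F_{i-1}$-measurable and has at most $2N$ elements. Hence
\[
P\big(|\xi_{ij_r}|>1/b\text{ for some }r\le L\text{ and }i>\tau_r\big)\le2b^4B_n^4/n\le2\chi.
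\]
Truncating the terms of $W_r$ at $1/b$ changes its conditional mean by at most $b^3B_n^4/n\le b/4$. By Eq.\ \eqref{eq:mgf} with $w=\pm b/8$, the centered truncated sum is at least $b/4$ in absolute value with probability at most $2e^{-b^2/64}$. Therefore
\[
P\Big(\max_{r\le L}|W_r|\ge b/2\Big)\le2\chi+2(N+1)e^{-b^2/64}\le2\chi+2e^{-b^2/128}\le C(\chi+e^{-c\kappa^2}).
\]

\underline{Step 2.} Suppose that $\hat d\le N$, that $\mathcal E$ occurs, that all $|W_r|<b/2$, and that the event in Lemma \ref{lem:degen} does not occur. By Eq.\ \eqref{eq:retain}, every followed column is retained. Thus $L\le N$, and every entering column is followed. In particular, $D\subseteq\hat J$ and $|D|\le N$.

Let $j\notin D$. If it is degenerate or never enters, then $U_j\le0$. Otherwise $j=j_r$ for some $r$, and Eq.\ \eqref{eq:jump} gives $A_j<x_{\tau_rj}\le\sqrt{Q_j}$. In all cases $t_j\le g_n(1)$. Rejection therefore requires $D\ne\emptyset$ and
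\[
\max_{j\in D}t_j=T_n>c_n^B(\hat J,\alpha)\ge c_n^B(D,\alpha).
\]
The set $D$ is non-random, so this has probability at most $\alpha_n^B$. Adding the probabilities of the excluded events proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:feasible}]
Under Eq.\ \eqref{eq:CCK}, take $M_n^3=\max_jE|Z_{1j}|^3$. Then $\rho\to0$ and $B_n^4(\ln3d)^6/n\to0$. So in both cases $\rho\to0$ and $B_n^4/n\to0$. Since $N=d$, Lemma \ref{lem:lower} shows that Assumption A.2(b) holds for large $n$.

We have $\hat\sigma_j^2/\sigma_j^2=(1-\tilde U_j^2/n)\,n^{-1}\sum_iZ_{ij}^2$. Apply Lemma \ref{lem:lower} to the centered data, and Eq.\ \eqref{eq:JSW} with $u=\Delta^{-1/q}\le n^{1/6}$. Union bounds over $j$ give $\min_j\hat\sigma_j/\sigma_j\ge1/4$ with probability tending to one. Also, $\max_{i,j}|Z_{ij}|=O_P(n^{1/4}B_n)$. Hence
\[
\hat\Delta\equiv\hat M_n^qn^{-\delta/2}\le\max_{i,j}\Big|\frac{X_{ij}-\hat\mu_j}{\sqrt n\hat\sigma_j}\Big|^\delta=O_P\big((B_n^4/n)^{\delta/4}\big).
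\]
Since $n\hat\lambda_n^2\ge\hat\Delta^{-2/q}$, there is a non-random $\lambda_n\le1$ with $n\lambda_n^2\to\infty$ and $P(\hat\lambda_n\ge\lambda_n)\to1$. Under Eq.\ \eqref{eq:CCK} with $\delta=1$, we have $\hat\Delta^{2/q}=O_P((B_n^4/n)^{1/6})$, so we can also arrange that $n\lambda_n^2/\ln3d\to\infty$.

In every sample, a larger penalty enlarges $\hat J$ and can only prevent a rejection. The claims follow from Theorems \ref{thm:SN} and \ref{thm:boot} applied with $\lambda_n$.
\end{proof}

\subsection{Results for power comparison}

\begin{proof}[Proof of Theorem \ref{thm:power}]
\underline{Part 1.} Let $j$ maximize $\mu_j/\sigma_j$. The von Bahr--Esseen inequality gives $E|n^{-1}\sum_iZ_{ij}^2-1|^{q/2}\le C\Delta\to0$, so $\hat\sigma_j/\sigma_j\le1+o_P(1)$. Also, $\sqrt n(\hat\mu_j-\mu_j)/\sigma_j=O_P(1)$. Thus $T_n\ge(1+\epsilon-o_P(1))\sqrt{2\ln s_n}$. Since $\ln s_n=o(n)$, the critical value on $\{\hat d\le s_n\}$ is at most $g_n(z(s_n))=(1+o(1))\sqrt{2\ln s_n}$.

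\underline{Part 2.} By Gaussian concentration, each of the inequalities
\[
\sqrt n(\hat\mu_j-\mu_j)/\sigma_j\le2\sqrt{\ln d},\qquad\hat\sigma_j/\sigma_j\le1+2\sqrt{(\ln d)/n}
\]
fails with probability at most $d^{-2}$. Let $a\equiv3\sqrt n\lambda_n/2\le\sqrt n$. When both hold, a column with the stated slackness satisfies $\sqrt n\hat\mu_j/\sigma_j<-a-2\sqrt{\ln d}\le-a\hat\sigma_j/\sigma_j$, and is discarded. A union bound over $j$ completes the proof.
\end{proof}

\end{document}
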